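# Sampling is easy but volume is hard on locally near-isometric images of convex sets

Claude

*Autonomous unpublished manuscript*

Let $\mathcal C\subset\mathbb R^d$ be connected and put $\mathcal C_\sigma=\mathcal C+B(0,\sigma)$. We measure lengths in units of $\sigma$, so $\sigma=1$ throughout, and we write $\nu$ for Lebesgue measure. From a point $x$, the *$r$-ball walk* proposes a uniform point of $B(x,r)$ and moves there if that point lies in $\mathcal C_\sigma$.

A *$T$-query algorithm* for a set $\Omega$ receives a *seed* $x_0$ with $B(x_0,1)\subset\Omega$, together with $T$ independent, exactly uniform samples from $\Omega$. It then tests up to $T$ adaptively chosen points for membership in $\Omega$. It may be randomized, and its computation is unrestricted. It *estimates volume within a factor $F$* on a class of sets if, for every member and every seed, its output $\widehat V$ satisfies

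$$\mathbb P\big(\nu(\Omega)/F\le \widehat V\le F\,\nu(\Omega)\big)\ge 2/3 .$$

Dyer, Frieze and Kannan [7] ran random walks in convex bodies in order to compute volume. Green [9] bounds the conductance of the ball walk on $\mathcal C_\sigma$ when this set is a measure-preserving Lipschitz image of a convex set, so sampling remains polynomial in that class. We show that the volume algorithm does not extend to it. With polynomially bounded diameter, volume estimation can require exponentially many queries, even when the map is a bijection whose derivative is arbitrarily close to orthogonal. The maps in our examples are not bi-Lipschitz for ambient distances; see Remark 1.

## 1 Volume of $\mathcal C_\sigma$

We strengthen the embedding assumption of [9], which only makes a lower bound stronger. Fix $1<L\le2$.

**Assumption 1** (Locally near-isometric parametrization). *There are a convex set $K\subset\mathbb R^d$ of diameter $D_K\le R$, not necessarily closed, and a $C^2$ map $g$ defined near $\overline K$, such that $g$ sends $K$ bijectively onto $\mathcal C_\sigma$ and*

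$$\det D_xg=1,\qquad L^{-1}|v|\le |D_xg\,v|\le L|v|\qquad(x\in K,\ v\in\mathbb R^d).$$

Let $\mathfrak C(d,R,L)$ be the class of such sets $\mathcal C_\sigma$. Since $K$ is convex, $g$ is $L$-Lipschitz. By Theorem 1 and Lemma 2 of [9], the ball walk with $r=1/(4\sqrt d)$ has conductance at least $c/(dR)$. Start its lazy version uniformly in $B(x_0,1)$. By [13], it is within total variation $\epsilon$ of uniform after

$$O\big(d^2R^2(d\log R+\log(1/\epsilon))\big)$$

steps. Thus every member of the class can be sampled in polynomial time from any seed.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $d\ge C$ and $\rho:=(L-1)R\ge C$, and put*

$$T=\begin{cases}\exp\big(c\min\{\rho^2,\ d/\log d\}\big),&\rho<d,\\ \rho^{\,cd},&\rho\ge d.\end{cases}$$

*No $T$-query algorithm estimates volume within a factor $T$ on $\mathfrak C(d,R,L)$.*

For fixed $L$ and $\rho\ge d$, this is optimal up to the constant in the exponent, both in the number of queries and in the factor. Indeed $B(x_0,1)\subset\mathcal C_\sigma\subset B(x_0,2R)$. So a factor $(2R)^d$ needs no queries, and rejection sampling achieves a factor $2$ with $O((2R)^d)$ queries.

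The contrast with $L=1$ is sharp. In that case $g$ is a rigid motion, the set is convex, and for $R=O(\sqrt d)$ about $d^3$ queries suffice [6]. For any fixed $L>1$ and $R=\sqrt d$, Theorem 1 requires $\exp(\Omega(d/\log d))$ queries. It gives a superpolynomial bound as soon as $R^2/\log d\to\infty$.

The bound in [9] was developed for the recovery of density clusters [10]. The same construction shows that even evaluating the density exactly does not reveal whether there is more than one cluster.

**Theorem 2.** *Let $d,R,L,T$ be as in Theorem 1. No $T$-query algorithm, even one that is told $\nu(\Omega)$, distinguishes the following cases with probability $2/3$:*

- *$\Omega\in\mathfrak C(d,R,L)$;*
- *$\Omega$ is a union of two or more members of $\mathfrak C(d,R,L)$, of equal volume and at mutual distances greater than $1$.*

Section 4 gives a version for explicitly described sets, under a cryptographic assumption.

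Sampling yields volume for convex bodies [7] and for star-shaped bodies with a large kernel [5], and it yields counting for self-reducible problems [11]. Other non-convex classes have sampling theorems [1, 18], but no accompanying volume algorithm. For convex bodies, superpolynomial lower bounds are known for deterministic algorithms [3] and for algorithms that see only samples [8]. Randomized membership lower bounds, such as [14], are polynomial, as they must be. Block and Shetty [4] separate sampling from partition function estimation in an importance sampling model.

Our proof hides the number of sheets of a covering of a torus. The underlying collision argument comes from black-box groups [2, 16] and Simon's problem [17]. The new steps are to realize the covering as a set satisfying Assumption 1, and to control membership queries at arbitrary real points.

We begin with the geometry. Write $d=2m+k$. Let $G$ be a finite abelian group, $\chi:\mathbb Z^m\to G$ a homomorphism, and $M\ge1$. Suppose that $C^2$ maps $h_\gamma:\mathbb R^m\to\mathbb R^k$, $\gamma\in G$, satisfy

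$$h_\gamma(x+a)=h_{\gamma+\chi(a)}(x),\qquad \|Dh_\gamma\|,\|D^2h_\gamma\|\le M,\qquad |h_\gamma(x)-h_{\gamma'}(x)|\ge10 \tag{1}$$

for all $x\in\mathbb R^m$, $a\in\mathbb Z^m$ and $\gamma\ne\gamma'$. Given a period $\lambda$, put $b=\lambda/2\pi$. For $(u,t,y)\in\mathbb R^m\times\mathbb R^m\times\mathbb R^k$ define

$$P(u,t)=\Big(\big(r_i\sin\tfrac{u_i}b\big)_{i\le m},\ \big(r_i\cos\tfrac{u_i}b\big)_{i\le m}\Big),\qquad r_i=\sqrt{b^2+2bt_i},$$

$$g_\gamma(u,t,y)=\big(P(u,t),\ y+h_\gamma(u/\lambda)\big).$$

With $\mathbb B=\{(t,y):|t|^2+|y|^2\le4\}$, let

$$\Omega=\bigcup_{\gamma\in G}g_\gamma\big([0,\lambda)^m\times\mathbb B\big). \tag{2}$$

This set has $|G|$ disjoint sheets over a product of annuli. Going once around the $i$th annulus shifts the sheet by $\chi(e_i)$.

**Lemma 1** (Coverings as images of convex sets). *Assume (1), and let $\lambda\ge C_0M/(L-1)$ for a sufficiently large absolute constant $C_0$. Let $\mu$ be the covering radius of the lattice $\ker\chi$.*

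1. *The map $(\gamma,z)\mapsto g_\gamma(z)$ is a measure-preserving bijection from $G\times[0,\lambda)^m\times\mathbb B$ onto $\Omega$. In particular $\nu(\Omega)=|G|\lambda^m\nu(\mathbb B)$.*
2. *The components of $\Omega$ correspond to the cosets of $\chi(\mathbb Z^m)$. They have equal volume and mutual distances greater than $1$.*
3. *Each component belongs to $\mathfrak C(d,2\lambda\mu+4,L)$, and $B(g_\gamma(0),3/2)\subset\Omega$ for every $\gamma$.*

To hide $|G|$, we position the sheets at random. Let $m\ge2$ be even, and let $q$ be a prime exceeding a large absolute constant $q_0$. Suppose

$$q^k\ge(qm)^{6m}. \tag{3}$$

Note that this forces $k\ge6m$. For integers $m/2\le n'\le n\le m$, take $G=\mathbb F_q^n$ and $\chi(a)=(Aa,0)$, where $A$ is uniform in $\mathbb F_q^{n'\times m}$.

Fix a smooth $\phi$, supported in $[-1/3,1/3]$, with $\sum_{v\in\frac12\mathbb Z}\phi(s-v)^2=1$ for all $s$. Put $\Phi(x)=\prod_i\phi(x_i)$ and $I=\{0,1\}^m$. Attach to each $\gamma\in G$ a *block* $\Xi_\gamma=(\xi_{\gamma,e})_{e\in I}$, where all the vectors $\xi_{\gamma,e}$ are independent $N(0,\mathrm{Id}_k/k)$. Define

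$$H_\gamma(x)=\sum_{a\in\mathbb Z^m}\sum_{e\in I}\Phi(x-a-e/2)\,\xi_{\gamma+\chi(a),e}. \tag{4}$$

Then $H_\gamma(x+a)=H_{\gamma+\chi(a)}(x)$.

**Lemma 2** (Random sheets). *For each fixed $A$, with probability at least $0.995$,*

$$\|DH_\gamma(x)\|,\|D^2H_\gamma(x)\|\le q,\qquad |H_\gamma(x)-H_{\gamma'}(x)|\ge q^{-2}\qquad(x\in\mathbb R^m,\ \gamma\ne\gamma').$$

On this event $h_\gamma=q^7H_\gamma$ satisfies (1) with $M=q^8$. Set $\lambda=C_0q^8/(L-1)$, and define $\Omega$ by (2) whether or not the event occurs.

In *experiment $(n,n')$* we draw independent uniform elements $\gamma_0,\dots,\gamma_T\in G$ and $z_1,\dots,z_T\in[0,\lambda)^m\times\mathbb B$. The algorithm receives the seed $g_{\gamma_0}(0)$ and the samples $g_{\gamma_j}(z_j)$, and its queries are answered according to $\Omega$. Its *transcript* consists of everything it sees, including its own random bits.

**Lemma 3** (Transcripts). *Let $T\le q^{m/8}$ and fix a $T$-query algorithm. There is a probability law, independent of $(n,n')$, that is within total variation $0.01$ of the law of the transcript in experiment $(n,n')$.*

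The three lemmas are proved in Section 2. We first deduce the theorems.

*Proof of Theorems 1 and 2.* We choose $m$ and $q$ satisfying (3) and $q^{10}\sqrt m\le\rho$.

- If $\rho<d$, let $q$ be the least prime exceeding $q_0$. Let $m$ be the largest even integer at most $\min\{q^{-20}\rho^2,\ d/(20\log d)\}$. Then $6m\log(qm)\le0.6d\le k\log q$.
- If $\rho\ge d$, let $q$ be a prime in $[\rho^{1/20}/2,\rho^{1/20}]$. Let $m$ be the largest even integer at most $d/134$. Then $m\le\rho\le q^{21}$, so $(qm)^{6m}\le q^{132m}\le q^k$.

If $C$ is large and $c$ is small, then in both cases $m\ge2$, $q>q_0$ and $T\le q^{m/8}$.

Call an instance *good* if the event of Lemma 2 holds and $A$ has rank $n'$. This has probability at least $0.995-2/q\ge0.99$. Since $\ker\chi\supset q\mathbb Z^m$, we have $\mu\le q\sqrt m/2$, and hence

$$2\lambda\mu+4\le q^{10}\sqrt m/(L-1)\le R .$$

By Lemma 1, a good instance has volume $q^n\lambda^m\nu(\mathbb B)$ and consists of $q^{n-n'}$ members of $\mathfrak C(d,R,L)$. Its seed is valid, and its samples are independent and uniform.

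For Theorem 1, compare experiments $(m,m)$ and $(m/2,m/2)$. Their good instances belong to $\mathfrak C(d,R,L)$, and their volumes have ratio $q^{m/2}>T^2$. Comparing an estimate within a factor $T$ to the geometric mean of the two volumes identifies the experiment. In each experiment this succeeds with probability at least $0.99\cdot\frac23=0.66$. The two transcript laws would then be at distance at least $0.32$, whereas Lemma 3 bounds that distance by $0.02$.

For Theorem 2, argue in the same way with experiments $(m,m)$ and $(m,m-1)$. Their good instances have the same volume, and have $1$ and $q$ components respectively. $\square$

## 2 Supporting theory

### 2.1 Proof of Lemma 1

We use Blaschke's rolling theorem [15, Section 3.2]. It states that if a convex body $E$ has $C^2$ boundary with all principal curvatures in $(0,1]$, then $E=E'+B(0,1)$, where $E'=\{z:B(z,1)\subset E\}$ is convex.

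*Derivatives.* We work on the region $|(t,y)|<5$. In each pair $(u_i,t_i)$, the two partial derivatives of $P$ are orthogonal, with lengths $r_i/b$ and $b/r_i$. Their determinant is $1$. Since $Dg_\gamma$ is block triangular, $\det Dg_\gamma=1$.

Moreover $r_i/b=1+O(1/\lambda)$, and the second derivatives in each pair are $O(1/\lambda)$. The pairs act on orthogonal coordinate planes, so the same bounds hold in operator norm, uniformly in $m$. The term $h_\gamma(u/\lambda)$ contributes at most $M/\lambda$ to each of the first two derivatives. Put $\eta=10^{-4}(L-1)$. For large $C_0$ we conclude that

$$Dg_\gamma\text{ is within }\eta\text{ of an orthogonal matrix},\qquad\|D^2g_\gamma\|\le\eta. \tag{5}$$

In particular, the singular values of $Dg_\gamma$ lie in $[L^{-1},L]$.

*Injectivity.* Suppose $g_\gamma(u,t,y)=g_{\gamma'}(u',t',y')$, with $u,u'\in[0,\lambda)^m$ and $|(t,y)|,|(t',y')|<5$. The first $2m$ coordinates give $(u,t)=(u',t')$. The others then give

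$$|h_\gamma(u/\lambda)-h_{\gamma'}(u/\lambda)|=|y-y'|<10 .$$

By (1), $\gamma=\gamma'$, and so $y=y'$. This proves part 1.

For $a\in\mathbb Z^m$ we have $g_\gamma(u+\lambda a,t,y)=g_{\gamma+\chi(a)}(u,t,y)$. Hence $\Omega_\gamma:=g_\gamma(\mathbb R^m\times\mathbb B)$ is the union of the sheets in the coset of $\gamma$. It is compact and connected. Two points of $\mathbb R^m\times\mathbb B$ have the same image exactly when they differ by an element of $\lambda\ker\chi\times\{0\}$.

*The convex set.* Let $V$ be the Voronoi cell of $\ker\chi$, and choose a vector $\theta$ parallel to none of its facets. Put

$$Q=\{x:\ x+s\theta\in\operatorname{int}V\text{ for all small }s>0\}.$$

This is an intersection of open and closed half-spaces, so it is convex. Its translates by $\ker\chi$ partition $\mathbb R^m$. Therefore $g_\gamma$ maps the convex set $K=\lambda Q\times\mathbb B$ bijectively onto $\Omega_\gamma$, and $D_K\le2\lambda\mu+4$.

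*The expansion property.* Fix $p=(u,0,0)$ and write $g=g_\gamma$. By (5), there is an orthogonal matrix $O$ with $\|Dg-O\|\le5\eta$ throughout $B(p,4)$. By the contraction principle, $g$ is injective on this ball and its image contains $B(g(p),3.5)$. On the latter ball, the inverse $f$ satisfies

$$\|Df-O^\top\|\le6\eta,\qquad\|D^2f\|\le2\eta .$$

Let $F=\frac12|f-p|^2$. Its Hessian is $Df^\top Df+\langle f-p,D^2f\rangle$, whose eigenvalues lie in $[0.99,1.01]$. Thus

$$E_p:=g(B(p,2))=\{F\le2\}$$

is a convex body, and $B(g(p),1.5)\subset E_p\subset B(g(p),2.1)$. On its boundary $|\nabla F|\ge1.99$, so its principal curvatures lie in $(0,1]$.

The rolling theorem gives $E_p=E_p'+B(0,1)$, where $E_p'$ is convex and contains $g(p)$. The balls $B(p,2)$ have union $\mathbb R^m\times\mathbb B$. Consequently $\Omega_\gamma=\mathcal C+B(0,1)$ with $\mathcal C=\bigcup_pE'_p$, and $\mathcal C$ is connected. This proves part 3.

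Finally, a point within distance $1$ of $E_p$ lies in $B(g(p),3.5)\subset g_\gamma(B(p,4))$. By the injectivity above, it lies on no sheet from another coset. This proves part 2. $\square$

**Remark 1** (What the parametrization does and does not satisfy). Each component is diffeomorphic to a torus times a ball, because $g$ identifies opposite facets of $\overline K$.

One can make the set a topological ball, at the price of the expansion property. Take $g=g_{\gamma_0}$, and replace $K$ by

$$K'=\big(u_0+(1-\epsilon)\lambda V\big)\times\mathbb B,$$

with $u_0$ uniform in $B(0,\lambda/8)$. Then $g$ is a diffeomorphism on the compact convex body $K'$. Its image is $\Omega$ with thin slits removed, and it still contains the unit ball about the seed, since $V\supset B(0,1/2)$. As $\epsilon\to0$, the probability that a given point lies in a slit tends to zero uniformly. So for small $\epsilon$ no query or sample is likely to meet a slit, and the bound of Theorem 1 holds for these images too.

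In neither version is $g^{-1}$ Lipschitz, with a polynomial constant, for ambient distances. We do not settle the complexity of volume under that additional hypothesis, which [9] does not make.

### 2.2 Proof of Lemma 2

Near a given $x$, each $e$ occurs in (4) with at most one $a$. Hence no Gaussian vector occurs twice in $H_\gamma(x)$, and none occurs in both $H_\gamma(x)$ and $H_{\gamma'}(x)$. The squared coefficients sum to $1$. So, for fixed $x$, the vectors $H_\gamma(x)$ are independent $N(0,\mathrm{Id}_k/k)$. By the translation identity, it suffices to consider $x\in[0,1]^m$.

For $j\in\{1,2\}$, consider the Gaussian process

$$Y_{\gamma,x,w,\theta}=\langle\theta,\partial_w^jH_\gamma(x)\rangle,\qquad |w|=|\theta|=1 .$$

By Lemma 4 below, its standard deviation is at most $Ck^{-1/2}$. The same lemma and polarization show that, for fixed $\gamma$, its increments have standard deviation at most

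$$Ck^{-1/2}\big(|x-x'|+|w-w'|+|\theta-\theta'|\big).$$

In the canonical metric, the covering number at scale $sk^{-1/2}$ is therefore at most $q^m(C\sqrt m/s)^m(C/s)^{m+k}$, for $s$ up to a constant. Dudley's inequality [19, Section 8.1] bounds the expected supremum by a constant times the integral of the square root of the log covering number. With (3), it gives

$$\mathbb E\sup Y\le C\sqrt{1+\frac{m\log(qm)}k}\le C\sqrt{\log q}.$$

By Markov's inequality, both derivative bounds hold with probability at least $0.999$ when $q_0$ is large.

For separation, take a $q^{-3}$-net of $[0,1]^m$ with at most $(q^3\sqrt m)^m$ points. By (6) below, at each net point

$$\mathbb P\big(|H_\gamma(x)-H_{\gamma'}(x)|\le3q^{-2}\big)\le(6q^{-2})^k\le q^{-k}.$$

A union bound over net points and pairs gives failure probability at most

$$q^{2m}(q^3\sqrt m)^mq^{-k}\le(qm)^{-m}.$$

When the derivative bounds hold, $H_\gamma-H_{\gamma'}$ changes by at most $2q^{-2}$ between a point and its nearest net point. Separation by $q^{-2}$ follows everywhere. $\square$

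### 2.3 Proof of Lemma 3

Fix the algorithm's random bits. For $x\in[0,1]^m$, only $a\in I$ contributes to (4).

Consider a query $(\zeta,\omega)\in\mathbb R^{2m}\times\mathbb R^k$. The answer is "no" unless $\zeta=P(\lambda x,t)$ for some $x\in[0,1)^m$ and $|t|\le2$. Otherwise put $w=q^{-7}\omega$ and $\delta=q^{-7}\sqrt{4-|t|^2}$. The query then asks whether

$$|H_\gamma(x)-w|\le\delta\quad\text{for some }\gamma\in G .$$

It thus involves every sheet. We will answer it, with high probability, by inspecting only one.

*The simulator.* A *name* is a pair $\alpha=(a,j)\in\mathbb F_q^m\times\{0,\dots,T\}$. We add elements of $\mathbb Z^m$ to names through the first coordinate. Given blocks $\Xi'_\alpha$ indexed by names, put

$$H'_\alpha(x)=\sum_{a,e\in I}\Phi(x-a-e/2)\,\xi'_{\alpha+a,e}\qquad(x\in[0,1]^m).$$

The simulator keeps a set $W$ of names whose blocks it has *opened*. It first opens $(0,j)+I$ for every $j$, and computes the seed and samples using $H'_{(0,j)}$ in place of $H_{\gamma_j}$. On a query $(x,w,\delta)$ it acts as follows.

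1. For each $\alpha\in W-I$, let $\overline H_\alpha$ be the part of $H'_\alpha(x)$ that involves opened blocks. Let $\tau_\alpha^2$ be the sum of the squares of the remaining coefficients. Set $\epsilon_\alpha^2=|\overline H_\alpha-w|^2+\tau_\alpha^2$.
2. Choose $\alpha$ minimizing $\epsilon_\alpha$, breaking ties by a fixed order, and open $\alpha+I$.
3. Answer "yes" exactly when $|H'_\alpha(x)-w|\le\delta$.

Define $\iota(a,j)=\gamma_j+\chi(a)$. We run the simulator in two ways.

- In the *ideal run*, the blocks $\Xi'_\alpha$ are independent of one another and of $\iota$. The law of this transcript does not depend on $(n,n')$.
- In the *hybrid run*, $\Xi'_\alpha=\Xi_{\iota(\alpha)}$. Here $H'_\alpha=H_{\iota(\alpha)}$ on $[0,1]^m$.

*The ideal and hybrid runs agree.* Let $W_i$ be the opened set after $i$ queries, and let $U_i=W_i+I-I$. Then $W_{i+1}\subset U_i$. Say that there is a *collision by time $i$* if $\iota$ is not injective on $U_i$.

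The set $W_T$ is a union of at most $2T+1$ translates of $I$, so $|U_T|\le3T4^m$. Two fixed distinct names have the same image with probability $q^{-n'}$ if their second coordinates agree, and $q^{-n}$ otherwise. In the ideal run $U_T$ is independent of $\iota$. Its collision probability is therefore at most

$$\beta:=9T^216^mq^{-m/2}\le9(16q^{-1/4})^m .$$

Now condition on $\iota$. If there is no collision by time $0$, the initially opened blocks have the same law in both runs. If there is none by time $i$, the names newly opened at the next step have distinct images outside $\iota(W_i)$. Their blocks are then fresh and independent in both runs. So we can couple the runs to agree, without collision, with probability at least $1-\beta$.

*The hybrid run answers correctly.* Suppose there is no collision by time $i$. Condition on $\iota$, the points $z_j$ and the opened blocks. These determine the next query. The blocks indexed by $G\setminus\iota(W_i)$ remain independent Gaussians. So each $H_\gamma(x)-w$ is conditionally Gaussian with scalar covariance. Denote its conditional root mean square norm by $\epsilon(\gamma)$.

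If $\gamma=\iota(\alpha)$ with $\alpha\in W_i-I$, then $\epsilon(\gamma)=\epsilon_\alpha$. Indeed, injectivity on $U_i$ shows that, for $a\in I$, we have $\iota(\alpha+a)\in\iota(W_i)$ exactly when $\alpha+a\in W_i$. For every other $\gamma$, no opened block enters $H_\gamma(x)$, and so $\epsilon(\gamma)\ge1$.

By Lemma 5 below, except with conditional probability $2q^{m-k}$,

$$q^{-3}\epsilon(\gamma)\le|H_\gamma(x)-w|\le q\,\epsilon(\gamma)\qquad\text{for all }\gamma\in G .$$

Assume these inequalities and the separation in Lemma 2. A "yes" from the simulator is always correct. Conversely, suppose $|H_{\gamma^*}(x)-w|\le\delta\le2q^{-7}$. Then $\epsilon(\gamma^*)\le2q^{-4}<1$, so $\gamma^*$ has a name in $W_i-I$. The minimizer $\alpha$ therefore satisfies $\epsilon_\alpha\le2q^{-4}$, which gives

$$|H_{\iota(\alpha)}(x)-H_{\gamma^*}(x)|\le2q^{-3}+2q^{-7}<q^{-2}.$$

Separation forces $\iota(\alpha)=\gamma^*$, so the simulator answers "yes".

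The hybrid run and the real experiment have the same seed and samples, and they agree as long as the answers are correct. Hence the real and ideal transcript laws are within

$$2\beta+2Tq^{m-k}+0.005$$

of each other. This is at most $0.01$ when $q_0$ is large. $\square$

## 3 Additional lemmas

The first lemma keeps the derivative bounds free of powers of $m$.

**Lemma 4.** *For $j\le3$, $x\in\mathbb R^m$ and $|w|=1$,*

$$\sum_{v\in\frac12\mathbb Z^m}\big(\partial_w^j\Phi(x-v)\big)^2\le C .$$

*Proof.* Let $\kappa(s,t)=\sum_{v\in\frac12\mathbb Z}\phi(s-v)\phi(t-v)$. This function is symmetric, has bounded derivatives, and equals $1$ on the diagonal. Its first partial derivatives therefore vanish there. The sum in the lemma equals

$$\partial_s^j\partial_t^j\prod_i\kappa(x_i+sw_i,\ x_i+tw_i)\Big|_{s=t=0}.$$

Expand by the product rule. Each term partitions the $2j$ differentiations according to the factor on which they fall. A partition with a singleton contributes zero. The terms belonging to any other partition contribute at most $\prod_S\big(C\sum_i|w_i|^{|S|}\big)\le C$, where $S$ runs over its parts. The number of partitions is bounded. $\square$

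Let $Z\sim N(0,\mathrm{Id}_k/k)$. The unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Bounding the Gaussian density by its maximum gives

$$\mathbb P(|v+\tau Z|\le s)\le(\sqrt e\,s/\tau)^k\qquad(v\in\mathbb R^k,\ \tau>0). \tag{6}$$

**Lemma 5.** *Let $\tau\ge0$ and $\epsilon^2=|v|^2+\tau^2$. For $q>q_0$, with probability at least $1-2q^{-k}$,*

$$q^{-3}\epsilon\le|v+\tau Z|\le q\epsilon .$$

*Proof.* By Gaussian concentration, $\mathbb P(|Z|>q/2)\le e^{-k(q/2-1)^2/2}\le q^{-k}$. Outside this event the upper bound holds. If $\tau\le\epsilon/q$, then outside the same event

$$|v+\tau Z|\ge\epsilon\big(\sqrt{1-q^{-2}}-\tfrac12\big)\ge q^{-3}\epsilon .$$

If $\tau>\epsilon/q$, then by (6) the lower bound fails with probability at most $(\sqrt e\,q^{-2})^k\le q^{-k}$. $\square$

## 4 Explicit sets

Lemma 1 also applies to sheets with short descriptions. A *weak membership algorithm* receives a rational point $z$ and a tolerance $\delta$, and reports the membership status of some point within $\delta$ of $z$.

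A *Blum integer* is a product $N$ of two distinct primes congruent to $3$ modulo $4$. The *quadratic residuosity problem* asks whether a given $w\in\mathbb Z_N^*$ with Jacobi symbol $1$ is a square. It is widely conjectured to have no randomized polynomial-time algorithm [12].

**Theorem 3.** *Fix $L\in(1,2]$ and $\epsilon\in(0,1)$. There is a family of sets $\Omega\subset\mathbb R^d$, each with a seed and a description of $d^{O(1)}$ bits, with the following properties.*

1. *Weak membership in $\Omega$ can be decided from the description in polynomial time.*
2. *The component containing the seed belongs to $\mathfrak C(d,d,L)$, and is at distance greater than $1$ from the other components.*
3. *If the volume of that component can be estimated within a factor $2^{d^{1-\epsilon}}$ in randomized polynomial time, then quadratic residuosity modulo Blum integers can be decided in randomized polynomial time.*

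*Proof.* Let $N$ have $\ell$ bits, with $\ell$ large, and put $m_0=\ell+1$. For a sign $s\in\{1,-1\}$, define $\chi_0:\mathbb Z^{m_0}\to\mathbb Z_N^*$ by sending the basis vectors to

$$w,\ w^2,\ w^4,\ \dots,\ w^{2^{\ell-1}},\ s .$$

Every element of the image $\langle w,s\rangle$ has a preimage in $\{0,1\}^{m_0}$.

Choose a $1$-periodic $C^2$ function $\psi:\mathbb R\to[0,1]$ that vanishes within $1/(8m_0)$ of $\mathbb Z$ and equals $1$ at distance at least $1/(4m_0)$ from $\mathbb Z$. We take it piecewise polynomial of bounded degree with rational coefficients, with first two derivatives $\ell^{O(1)}$. Let $o_j=j/(m_0+1)$. For $\gamma\in\mathbb Z_N^*$ define

$$h_\gamma(x)=\Big(10\prod_i\psi(x_i-o_j)\cdot\operatorname{bin}\big(\gamma\,\chi_0(\lfloor x-o_j\mathbf 1\rfloor)\big)\Big)_{j=0,\dots,m_0},$$

where $\operatorname{bin}$ is the binary encoding in $\{0,1\}^\ell$.

The prefactor vanishes near every jump of the floor function. So $h_\gamma$ is $C^2$, with derivative bound $M=\ell^{O(1)}$. The translation identity in (1) is immediate. Each coordinate $x_i$ has $\psi(x_i-o_j)\ne1$ for at most one $j$. Hence, for every $x$, the product equals $1$ for some $j$. That part of $h_\gamma(x)$ separates distinct $\gamma$ by at least $10$.

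Now take $p$ copies. Let $G=(\mathbb Z_N^*)^p$ and $m=pm_0$, apply $\chi_0$ in each factor, and concatenate the maps $h$. Condition (1) still holds with the same $M$. The dimension is $d=\Theta(p\ell^2)$, and $\mu\le\frac32\sqrt m$. Choose an integer $\lambda=\ell^{O(1)}$ as in Lemma 1, the same for both signs. Take $p$ to be a sufficiently high fixed power of $\ell$, so that

$$2\lambda\mu+4\le d,\qquad 4d^{1-\epsilon}<p .$$

For the seed, take a rational point within $1/2$ of $g_1(0)$. Lemma 1 gives property 2.

To test a point $(\zeta,\omega)$, reject it if $\zeta$ is far from the product of annuli. Otherwise move it by at most $\delta$ so that $\zeta=P(\lambda x,t)$ with $x,t$ rational. In each factor, find a $j$ for which the product is $1$, and round the corresponding part of $\omega$ to $\{0,10\}^\ell$. Membership requires $|\omega-h_\gamma(x)|\le2$, so the rounding determines the only possible $\gamma$. Check that the decoded strings encode units modulo $N$, and then test $|t|^2+|\omega-h_\gamma(x)|^2\le4$ exactly. This gives property 1.

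The component of the seed has volume $|\langle w,s\rangle|^p\lambda^m\nu(\mathbb B)$. Modulo a Blum integer, the units of Jacobi symbol $1$ form the direct product of $\{\pm1\}$ and the group of squares, and the latter has odd order. Therefore

$$\frac{|\langle w,-1\rangle|}{|\langle w\rangle|}=\begin{cases}2,&w\text{ is a square},\\1,&\text{otherwise}.\end{cases}$$

The volumes for $s=-1$ and $s=1$ thus have ratio $2^p$ or $1$. Since $4d^{1-\epsilon}<p$, estimates within a factor $2^{d^{1-\epsilon}}$ distinguish these cases. Taking medians of repeated estimates makes the error probability small, which proves property 3. $\square$

## 5 Notation

- $B(x,r)$ is the closed Euclidean ball, $|x|$ is the Euclidean norm, and $D_K$ is the diameter of $K$.
- $\|\cdot\|$ is the operator norm of a linear or bilinear map, and $\partial_w$ is the derivative in direction $w$.
- $\nu$ denotes Lebesgue measure in the dimension of the set to which it is applied.
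- The covering radius of a lattice $\Lambda\subset\mathbb R^m$ is $\sup_x\operatorname{dist}(x,\Lambda)$.
- $c$ and $C$ are positive absolute constants that may change between occurrences. Numbers of samples and queries are rounded down.
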